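# Asymptotically Exact Lower Bounds for Passive Learning with High Confidence

Claude

*Autonomous unpublished manuscript*

## Abstract

Raginsky and Rakhlin showed that passive learning under Massart's noise condition can require on the order of $(d\log\tau_0+\log(1/\delta))/\varepsilon$ samples, where $d$ is the VC dimension and $\tau_0$ bounds Alexander's capacity function. We find how far this lower bound can be raised. For a fixed margin $h\in(0,1)$ and a known marginal on a countable space, we determine the worst-case sample complexity up to a factor $1+o(1)$ as $\tau_0\to\infty$, uniformly in $d$, $\varepsilon\le1/\tau_0$ and $\delta\le1/2$. At this precision the two terms do not add, and their tradeoff changes form at $\delta=\tau_0^{-d}$. In the worst case, proper schemes need asymptotically twice as many samples as schemes that may output any randomized classifier. For an unknown marginal and $\delta=\tau_0^{-cd}$ with fixed $0<c\le1$, we prove a lower bound that exceeds the known-marginal complexity of the latter schemes by a constant factor.

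## 1 Introduction

Confidence does not come at a flat price. Sample complexity bounds for classification usually consist of a complexity term plus a multiple of $\log(1/\delta)$. Under Massart's noise condition, Giné and Koltchinskii [5] proved an upper bound of this form. Raginsky and Rakhlin [15] matched it up to constants, obtaining one term from the Kullback–Leibler divergence and the other from its reverse. Their argument leaves open how the two sources of difficulty interact.

We answer this question for a fixed margin and large capacity. First, we prove a lower bound that treats complexity and confidence jointly. Second, we show that it cannot be improved to first order when the marginal is known, as it is in [15]. Third, we show that it can be improved when the marginal is hidden from the learner.

**Capacity and confidence.** Let $d$ be the VC dimension, $\tau_0$ a bound on the capacity function, and $h\in(0,1)$ the margin. Put
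$$R=d\log\tau_0,\qquad L=\log\frac1\delta,\qquad \eta=\frac{1+h}2,\qquad \lambda=\log\frac{1+h}{1-h},$$
and define
$$\kappa(a)=1-\eta^{1-a}(1-\eta)^a-\eta^a(1-\eta)^{1-a},\qquad 
\Psi=\min_{0<a\le1/2}\frac{aR+(1-a)L}{\kappa(a)}. \tag{1}$$
With a known marginal and $\tau_0\to\infty$, the worst-case number of samples needed for excess risk below $\varepsilon h$ is asymptotic to $2\Psi/\varepsilon$ for proper schemes. It is asymptotic to $\Psi/\varepsilon$ if any randomized classifier may be returned. The shape of $\Psi$ is easiest to see for small $h$:
$$\Psi=\frac{1+O(h^2)}{2h^2}\times\begin{cases}(\sqrt R+\sqrt L)^2,&L\le R,\\ 2(R+L),&L\ge R.\end{cases}$$
This is the classical tradeoff between rate and reliability for orthogonal signals [4]. Our hard class is indeed a product of orthogonal codes, and most of the work lies in showing that no VC class is harder.

The obstacle is geometric. Pairwise tests bound the diameter of a confidence set, but in $L_1$ the radius of a set can be nearly as large as its diameter. To gain the factor of two, we must compare many plausible classifiers at once, and a union bound over tuples is too expensive. Lemma 4 shows how the members of a tuple can share this cost.

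**Comparison to known bounds.** The closest results are those of Massart and Nédélec [13], the papers [5, 15], and the refinements of Hanneke [7] and of Zhivotovskiy and Hanneke [20]. They determine rates at best up to constant factors, as do the recent optimal bounds for Tsybakov noise [8] and agnostic learning [14]. Kontorovich and Pinelis [11] obtained exact lower bounds on the expected excess risk in the agnostic model, and Hendel and Feder [10] studied distribution-dependent error exponents. The value of knowing the marginal was examined by Ben-David, Lu and Pál [2]. We know of no published result that gives the exact worst-case tradeoff between capacity and confidence.

Several ingredients are borrowed. Lemma 1 adapts the tilting argument of Shannon, Gallager and Berlekamp [17], and is close to Wyner's analysis of the Poisson channel [19]. Localization to the error region of a preliminary classifier follows Simon [18] and Hanneke [6]. Our confidence sets use the method of mixtures [16]. Lemma 4 combines uncrossing, familiar from submodular optimization [12], with a count of supersets in the spirit of [1].

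## 2 Setup and main results

As in [15], the instance space $\mathcal X$ is countably infinite. For a distribution $P=\Pi\otimes P_{Y|X}$ on $\mathcal X\times\{0,1\}$, let $f_P^*$ be the Bayes classifier and let $\omega_P(x)=|2P(Y=1|X=x)-1|$. A *randomized classifier* $g:\mathcal X\to[0,1]$ predicts $1$ at $x$ with probability $g(x)$. Its excess risk is
$$E_P(g)=\int\omega_P\,|g-f_P^*|\,d\Pi .$$
For a class $\mathcal F$ of binary classifiers, Alexander's capacity function at $f$ is
$$\tau(\varepsilon';f,\Pi)=\frac1{\varepsilon'}\,\Pi\big(\{x: f'(x)\ne f(x)\text{ for some }f'\in\mathcal F\text{ with }\Pi(f'\ne f)\le\varepsilon'\}\big).$$

**Definition 1.** *Let $\mathfrak P(\Pi,\mathcal F)=\mathfrak P(\Pi,\mathcal F,h,\tau_0,\varepsilon)$ consist of all $P$ with marginal $\Pi$ such that $f_P^*\in\mathcal F$, $\omega_P\ge h$, and $\tau(\varepsilon';f_P^*,\Pi)\le\tau_0$ for all $\varepsilon'\ge\varepsilon$.*

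In [15] the capacity is prescribed at a single radius. Since we also prove upper bounds, we control it at all larger radii, as in [20].

**Definition 2.** *An $n$-step scheme maps $n$ i.i.d. examples to a randomized classifier $\widehat g$. It is* proper *if $\widehat g$ always belongs to $\mathcal F$. It $(\varepsilon,\delta)$-learns a family $\mathcal Q$ if $P^n(E_P(\widehat g)\ge\varepsilon h)\le\delta$ for all $P\in\mathcal Q$.*

A scheme may depend on $\mathcal Q$, $\varepsilon$ and $\delta$, so a scheme for $\mathfrak P(\Pi,\mathcal F)$ knows $\Pi$. The schemes considered in [15] are proper.

In all three theorems, $h\in(0,1)$ is fixed, while $d\ge1$, $\varepsilon\in(0,1/\tau_0]$ and $\delta\in(0,1/2]$ are arbitrary. Each $o(1)$ tends to zero as $\tau_0\to\infty$, at a rate that depends only on $h$.

**Theorem 1** (Lower bounds, known marginal). *There are a class $\mathcal F$ of VC dimension $d$ and marginals $\Pi_1,\Pi_2$ such that:*

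*(1) every $n$-step scheme that $(\varepsilon,\delta)$-learns $\mathfrak P(\Pi_1,\mathcal F)$ has $n\ge(1-o(1))\Psi/\varepsilon$;*

*(2) every proper $n$-step scheme that $(\varepsilon,\delta)$-learns $\mathfrak P(\Pi_2,\mathcal F)$ has $n\ge(2-o(1))\Psi/\varepsilon$.*

**Theorem 2** (Matching upper bounds). *For every $\Pi$ and every $\mathcal F$ of VC dimension at most $d$, the family $\mathfrak P(\Pi,\mathcal F)$ is $(\varepsilon,\delta)$-learned*

*(1) by a scheme with $n\le(1+o(1))\Psi/\varepsilon$, and*

*(2) by a proper scheme with $n\le(2+o(1))\Psi/\varepsilon$.*

**Theorem 3** (Lower bound, unknown marginal). *Let*
$$\kappa^{\rm u}(a)=(1-a)\Big[1-(1-\kappa(a))^{1/(1-a)}\Big],\qquad \Psi^{\rm u}=\min_{0<a<1}\frac{aR+(1-a)L}{\kappa^{\rm u}(a)}.$$
*For the class $\mathcal F$ of Theorem 1, every $n$-step scheme that $(\varepsilon,\delta)$-learns $\bigcup_\Pi\mathfrak P(\Pi,\mathcal F)$ has $n\ge(1-o(1))\Psi^{\rm u}/\varepsilon$.*

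Both minima are attained, since the ratios diverge at the excluded endpoints. We will use the identities
$$\kappa(a)=1-\cosh(a\lambda)+h\sinh(a\lambda)=\frac{2\sinh(a\lambda/2)\sinh((1-a)\lambda/2)}{\cosh(\lambda/2)}. \tag{2}$$
The function $\kappa$ is concave and symmetric about $1/2$, with $\kappa(0)=0$ and $\kappa'(0)=h\lambda$.

**Remark 1.** If $L\ge R$, the minimum in (1) is at $a=1/2$, and
$$\Psi=\frac{R+L}{2(1-\sqrt{1-h^2})}.$$
If $L<R$, the ratio in (1) has positive derivative at $1/2$, so $\Psi$ lies strictly below this linear expression.

In our normalization, the two bounds behind Theorem 1(1) of [15] have leading terms $(1-\delta)R/(8\varepsilon h\lambda)$ and $L/(4\varepsilon h\lambda)$. Since $\kappa(a)\le h\lambda a$ and $\kappa(1/2)=h\tanh(\lambda/4)$, we have $2\Psi\ge(2R+4L)/(h\lambda)$. The exact value for proper schemes is thus at least sixteen times the sum of those terms.

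**Remark 2.** Bernoulli's inequality gives $\kappa^{\rm u}<\kappa$ on $(0,1)$. For $L\le R$, the symmetry of $\kappa$ lets us extend the minimum in (1) to $(0,1)$ without changing it. Hence, for $\delta=\tau_0^{-cd}$ with $0<c\le1$, the ratio $\Psi^{\rm u}/\Psi$ exceeds one and depends only on $h$ and $c$. By Theorems 2 and 3, knowing the marginal then lowers the leading constant. We do not prove that Theorem 3 is tight, and we do not determine the constant for improper schemes that must predict deterministically.

Section 3 develops the testing bounds. Section 4 applies them to Theorems 1 and 3, and Section 5 proves Theorem 2.

## 3 Information-theoretic framework

Fix $\xi\in(0,1/6]$. From now on a *constant* depends only on $h$ and $\xi$, the letter $C$ denotes a constant that may change between occurrences, and $\tau_0$ exceeds a sufficiently large constant. It suffices to prove the theorems with relative error $O(\xi)$. Write $\Lambda=R+L$. From $\kappa^{\rm u}(a)\le\kappa(a)\le h\lambda\min\{a,1-a\}$ and $\kappa(1/2)\ge h^2/2$ we get
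$$\min\{\Psi,\Psi^{\rm u}\}\ge\frac{\Lambda}{h\lambda},\qquad \Psi\le\frac{\Lambda}{h^2}. \tag{3}$$
Also $d\le\Lambda/\log\tau_0$, so terms of size $Cd$ are negligible compared with $\Lambda$.

**A search problem.** Let $r\in[e^{-h\lambda},1]$, let $t>0$, and let $m$ be a constant positive integer. An index $M$ is uniform on $[N]$. Given $M$, we observe independent pairs $(c_1,c_0)$ of independent Poisson counts, one pair at each site of $[N]$. At site $M$ the means are $(t\eta,\,t(1-\eta))$, and we call this law $P_1$. At every other site they are $(tr(1-\eta),\,tr\eta)$, and we call this law $P_0$. A decoder lists $m$ sites. Let $p_e$ be the least possible probability that its list misses $M$.

The log-likelihood ratio at a site is
$$\ell=\log\frac{dP_1}{dP_0}=c_1(\lambda-\log r)-c_0(\lambda+\log r)-t(1-r),$$
and the posterior probability of a site is proportional to its value of $e^\ell$. The Poisson moment generating function gives
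$$\mathbb E_{P_1}e^{-a\ell}=e^{-t\kappa_r(a)},\qquad \kappa_r(a)=1-a+ar-r^a(1-\kappa(a)).$$
For $a\in[0,1]$, this function is concave in $a$ and convex in $r$. Moreover, $\kappa_1=\kappa$, $\kappa_r'(0)\ge h\lambda$, and $\kappa_r(1/2)\ge h^2/2$.

**Choice of the auxiliary measure.** We interpolate between the two laws by $dQ_a=e^{t\kappa_r(a)-a\ell}\,dP_1$. Under $Q_a$ the counts are independent Poisson variables with total mean at most $t$. Thus $\ell$ has mean $t\kappa_r'(a)$ and variance at most $4\lambda^2t$. The divergences $D(Q_a\|P_1)$ and $D(Q_a\|P_0)$ equal $tD_1(a)$ and $tD_0(a)$, where
$$D_1(a)=\kappa_r(a)-a\kappa_r'(a),\qquad D_0(a)=\kappa_r(a)+(1-a)\kappa_r'(a).$$

**Lemma 1.** *Let $N\ge2m$. For every real $z$,*
$$1-p_e\le P_1(\ell>z)+me^z/N. \tag{4}$$
*Moreover,*
$$\log\frac1{p_e}\le\max_{0\le a\le m/(m+1)}\frac{t\kappa_r(a)-a\log N}{1-a}+C(1+\sqrt t). \tag{5}$$

*Proof.* The probability that $M$ is listed and $\ell_M\le z$ equals
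$$\frac1N\sum_i\mathbb E_{P_0^{\otimes N}}\big[e^{\ell_i}\mathbf 1\{i\text{ is listed},\ \ell_i\le z\}\big]\le \frac{me^z}N.$$
This proves (4).

Put $w=4\lambda\sqrt t$, and call a site *typical* if $|\ell-t\kappa_r'(a)|\le w$. By Chebyshev's inequality this has $Q_a$-probability at least $3/4$. Changing measure, it has $P_j$-probability at least $\frac34e^{-tD_j(a)-w}$ for $j=0,1$.

The posterior probabilities of typical sites agree within a factor $e^{2w}$. So, given data with at least $m+1$ typical sites, and given that $M$ is typical, any list misses $M$ with probability at least $e^{-2w}/(m+1)$. Among the sites other than $M$, form $m$ disjoint groups of size at least $N/(2m)$, and require a typical site in each. Using $1-(1-p)^j\ge\frac12\min\{1,jp\}$, we obtain
$$p_e\ge\frac{e^{-2w}}{m+1}\cdot\frac34e^{-tD_1(a)-w}\Big(\frac12\min\Big\{1,\frac{3N}{8m}e^{-tD_0(a)-w}\Big\}\Big)^m.$$
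Hence
$$\log(1/p_e)\le tD_1(a)+m\big(tD_0(a)-\log N\big)_++C(1+\sqrt t).$$

If $tD_0(0)\le\log N$, take $a=0$. Otherwise take a solution of $tD_0(a)=\log N$ in $[0,m/(m+1)]$, or take $a=m/(m+1)$ if there is none. In each case the first two terms sum to
$$tD_1(a)+\frac a{1-a}\big(tD_0(a)-\log N\big)=\frac{t\kappa_r(a)-a\log N}{1-a}.\qquad\square$$

**Lemma 2.** *Suppose that $\Phi>0$ satisfies*
$$\Phi\,\kappa_r(a)\le aR+(1-a)L\qquad\text{for all }0\le a\le m/(m+1). \tag{6}$$
*Take $N=\lfloor\tau_0/2\rfloor$ and $t=(1-\xi)\Phi/d$. A decoder that sees $d$ independent copies of the search problem, and lists $m$ sites in each, misses in at least $(1-\xi)d$ copies with probability greater than $3\delta/2$.*

*Proof.* Given all the data, the $d$ hidden indices are independent. In each copy, the conditional probability of a miss is at least that of the best list, which depends only on that copy's data. Therefore the number of misses stochastically dominates $\mathrm{Bin}(d,p_e)$.

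By smoothness, there is a constant $a_0\in(0,1/2]$ such that $\kappa_r(a_0)\ge(1-\xi/4)a_0\kappa_r'(0)$ for all $r\in[e^{-h\lambda},1]$.

Suppose first that $L\le a_0\xi R/4$. Then (6) at $a_0$ gives
$$t\kappa_r'(0)\le\frac{(1-\xi)(1+\xi/4)}{1-\xi/4}\log\tau_0\le(1-\xi/2)\log\tau_0 .$$
The left side is the mean of $\ell$ under $P_1$, and the variance is at most $C\log\tau_0$. Applying (4) with $z=(1-\xi/4)\log\tau_0$ yields $1-p_e\le C/\log\tau_0$. By Markov's inequality, the required probability exceeds $3/4\ge3\delta/2$.

Suppose next that $L>a_0\xi R/4$, so that $\Lambda\le CL$. Condition (6) at $a=1/2$ gives $dt\le\Lambda/h^2$, and therefore $d(1+\sqrt t)\le CL/\sqrt{\log\tau_0}$. Since $d\log N\ge(1-\xi)R$, it follows from (5) and (6) that
$$d\log(1/p_e)\le(1-\xi)L+CL/\sqrt{\log\tau_0}\le L-\log2 .$$
So all $d$ lists miss with probability at least $2\delta$. $\square$

**Exponential tests.** The same tilts lead to the upper bound. Fix $a\in(0,1/2]$, and put
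$$\rho=\frac a{1-a},\qquad b=\frac{\kappa(a)}{1-a}=(1+\rho)\kappa(a).$$
For $A,B\subseteq\mathcal X$, let $s=\lambda(a\mathbf 1_A+(1-a)\mathbf 1_B)$ and
$$Z_P(A,B)=n\int(1-\cosh s+\omega_P\sinh s)\,d\Pi-\sum_{l=1}^ns(X_l)\,(2f_P^*(X_l)-1)(2Y_l-1). \tag{7}$$

**Lemma 3.** *We have $\mathbb E_{P^n}e^{Z_P(A,B)}\le1$. Furthermore,*
$$b/h\le\sinh(a\lambda)\le\rho\sinh((1-a)\lambda). \tag{8}$$

*Proof.* Given $X=x$, the sign $(2f_P^*(X)-1)(2Y-1)$ has mean $\omega_P(x)$. If $y$ denotes the integral in (7), the expectation is therefore $e^{ny}(1-y)^n\le1$.

By convexity, $\sinh(cx)\le c\sinh x$ for $c\in[0,1]$ and $x\ge0$. This gives the second inequality in (8). Together with (2) and $h=\tanh(\lambda/2)$, it also gives $b\le2h\sinh(a\lambda/2)\le h\sinh(a\lambda)$. $\square$

## 4 Proofs of Theorems 1 and 3

**The construction.** We use a product version of the class in [15]. Choose $d$ disjoint blocks of $N=\lfloor\tau_0/2\rfloor$ points. Let $\mathcal F$ consist of the indicators of sets formed by one point from each block. Two points of one block cannot be shattered, while one point from each block can, so the VC dimension is $d$.

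Let $\chi\in\{1,2\}$ and $\mu=\varepsilon/(\chi(1-\xi)d)$. Given a target $f\in\mathcal F$, put mass $\mu$ on each of its $d$ points and mass $r\mu$ on every other point of the blocks. The blocks have total mass at most $dN\mu\le\tau_0\varepsilon\le1$. Put the remaining mass on one further point.

Labels agree with $f$ with probability $\eta$ on the blocks and are zero elsewhere. All disagreement within $\mathcal F$ occurs on the blocks, so the capacity condition of Definition 1 holds. When $r=1$ the marginal does not depend on $f$, and we call it $\Pi_\chi$.

Assume $rm\ge1$. From an output $g$, form in each block a list of $m$ points with the largest values of $g$. If the target's point $x$ is missed, that block contributes at least
$$h\mu\,\big(1-g(x)+rm\,g(x)\big)\ge h\mu$$
to the excess risk. If $g\in\mathcal F$ and $r=m=1$, it contributes $2h\mu$. We take $\chi=2$ in this proper case and $\chi=1$ otherwise. Then $(1-\xi)d$ misses force $E_P(g)\ge\varepsilon h$.

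Now let $\Phi\ge\Lambda/(h\lambda)$ satisfy (6), and put $n'=\chi(1-\xi)^2\Phi/\varepsilon$. Suppose that a scheme with $n\le(1-\xi)n'$ steps $(\varepsilon,\delta)$-learns these distributions. Draw the target uniformly, draw a sample of $\mathrm{Poisson}(n')$ size, and run the scheme on its first $n$ examples.

Since $1/\varepsilon\ge\tau_0$, the sample is too short with probability at most $e^{-\xi^2n'/2}\le e^{-\Lambda}\le\delta/2$. So $(1-\xi)d$ or more misses occur with probability at most $3\delta/2$. However, the label counts in the blocks are $d$ independent copies of the search problem with $t=n'\mu=(1-\xi)\Phi/d$, and they are sufficient for the target. This contradicts Lemma 2. Hence
$$n>\chi(1-\xi)^3\,\Phi/\varepsilon. \tag{9}$$

**Proof of Theorem 1.** Take $r=m=1$ and $\Phi=\Psi$. Condition (6) holds by (1), and the required lower bound on $\Phi$ is in (3). Apply (9) with $\chi=1$ and with $\chi=2$. $\square$

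**Proof of Theorem 3.** For $a\in(0,1)$, the function $r\mapsto\kappa_r(a)$ is minimized at $r=(1-\kappa(a))^{1/(1-a)}$, where it equals $\kappa^{\rm u}(a)$. This minimizer lies in $[e^{-h\lambda},1]$, because Jensen's inequality gives
$$1-\kappa(a)=\eta e^{-(1-a)\lambda}+(1-\eta)e^{(1-a)\lambda}\ge e^{-(1-a)h\lambda}.$$
As $\kappa_r(0)=\kappa_r(1)=0$, we have
$$\max_{a\in[0,1]}\ \min_{r\in[e^{-h\lambda},1]}\big[\Psi^{\rm u}\kappa_r(a)-aR-(1-a)L\big]\le0 .$$
The bracket is continuous, concave in $a$ and convex in $r$. By the minimax theorem, a single $r$ makes it nonpositive for all $a$. Apply (9) with this $r$, with $m=\lceil e^{h\lambda}\rceil$, $\Phi=\Psi^{\rm u}$ and $\chi=1$. $\square$

## 5 Proof of Theorem 2

We use two published results.

* **Haussler's bound [9].** Let $\mathcal A$ be a class of subsets of $\Omega$ with VC dimension at most $d$, and let $\Pi(\Omega)\le z\theta$ with $z\ge1$. Then $\mathcal A$ contains a $\theta$-net for the distance $\Pi(A\triangle A')$ of size at most $e(d+1)(2ez)^d$.
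* **The Giné–Koltchinskii bound [5], in the form of [20, Eq. (1)].** Suppose that $f_P^*\in\mathcal F$, $\omega_P\ge h$ and $nh^2\ge d$. Put $\bar\tau(x)=\max\{e,\sup_{\varepsilon'\ge x}\tau(\varepsilon';f_P^*,\Pi)\}$. For $\delta'\le1/e$, with probability at least $1-\delta'$, an empirical risk minimizer has excess risk at most a universal constant times $[d\log\bar\tau(d/(nh^2))+\log(1/\delta')]/(nh)$.

**Combinatorial preliminaries.** Let $K\ge1$ be a constant. Let $\mathcal S$ be a class of sets that contains $\emptyset$, has VC dimension at most $d$, and satisfies
$$\Pi(S)\le K\varepsilon\quad(S\in\mathcal S),\qquad \Pi\Big(\bigcup\mathcal S\Big)\le K\tau_0\varepsilon. \tag{10}$$
Let $\mathcal B_j$ consist of all sets built from at most $j$ members of $\mathcal S$ by unions, intersections and differences. By Sauer's lemma, $\mathcal B_j$ has at most $2^{2^j}(ey/d)^{jd}$ traces on $y\ge d$ points. For constant $j$, its VC dimension is therefore at most $Cd$.

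Let $k$ and $u\le v$ be positive integers bounded by constants, and let $\rho=u/v$. Given a $k$-tuple from $\mathcal S$, form a list $S_1,\dots,S_I$ by repeating each entry $uv$ times. Form a second list $T_1,\dots,T_J$ by repeating each entry $u^2$ times. Thus $J/I=\rho$. Starting from $U_{i,0}=S_i$ and $T_{0,j}=T_j$, define
$$U_{i,j}=U_{i,j-1}\cup T_{i-1,j},\qquad T_{i,j}=U_{i,j-1}\cap T_{i-1,j}.$$
In words, each point of $T_j$ is handed to the first of $U_{1,j-1},\dots,U_{I,j-1}$ that lacks it, if there is one.

Put $B_i=U_{i,J}\setminus S_i$. A point $x$ that lies in exactly $c$ entries of the tuple lies in
$$n_B(x)=\min\{u^2c,\ uv(k-c)\}$$
of the sets $B_i$. Define $A_i\subseteq S_i$ by assigning $x$ to the first
$$n_A(x)=\min\{uvc,\ v^2(k-c)\}$$
indices $i$ with $x\in S_i$. All of these sets belong to $\mathcal B_k$, and they have two properties:

* **(a)** $A_i\subseteq S_i$, $B_i\cap S_i=\emptyset$, and $n_B=\rho\,n_A$.
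* **(b)** If $uc\le v(k-c)$, then $x\in A_i$ whenever $x\in S_i$. Otherwise, $x\in B_i$ whenever $x\notin S_i$.

The next lemma says that $(A_i,B_i)$ can be approximately guessed from $S_i$ alone, at an average cost of about $\rho R$ nats.

**Lemma 4.** *Let $\gamma\in(0,1)$ be a constant. For each $S\in\mathcal S$ there is a finitely supported distribution $\pi_S$ on pairs of sets from $\mathcal B_{k+J+1}$ such that, for every $k$-tuple,*
$$\prod_{i=1}^I\pi_{S_i}(\mathcal G_i)\ge e^{-JR-Cd},$$
*where $\mathcal G_i=\{(A,B):\Pi(A\triangle A_i)\le\gamma\varepsilon,\ \Pi(B\triangle B_i)\le\gamma\varepsilon\}$.*

*Proof.* Let $\theta=5^{-I-J-1}\gamma\varepsilon$. By (10) and Haussler's bound, $\mathcal S$ contains a $\theta$-net $\mathcal T$ with $|\mathcal T|\le e^{R+Cd}$. Write
$$\mathcal T(H,z)=\{T\in\mathcal T:\Pi(H\setminus T)\le z\}.$$
If $\Omega$ is a union of at most $J+1$ members of $\mathcal S$, then $\Pi(\Omega)\le C\theta$. Hence $\{B\cap\Omega:B\in\mathcal B_k\}$ contains a $\theta$-net $\mathcal N(\Omega)$ of size at most $e^{Cd}$. Fix one for each such $\Omega$.

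Define $\pi_S$ by the following experiment.

1. Choose $i\in[I]$ uniformly, and set $\Omega_0=S$.
2. For $j=1,\dots,J$, choose $H$ uniformly from $\mathcal N(\Omega_{j-1})$. Then choose $T$ uniformly from $\mathcal T(H,3\cdot5^{i+j-1}\theta)$, taking $T=\emptyset$ if that family is empty. Set $\Omega_j=\Omega_{j-1}\cup T$.
3. Choose $(A,B)$ uniformly from $\mathcal N(\Omega_J)^2$.

Now fix a tuple, and put $N_{i,j}=|\mathcal T(T_{i,j},5^{i+j}\theta)|$. Since $\mathcal T$ is a net, $N_{0,j}\ge1$. Also, $N_{i,j}$ is nondecreasing in $i$.

Start the experiment from $S_i$, and suppose that step 1 selects $i$. Call stage $j$ *successful* if $\Pi(U_{i,j}\setminus\Omega_j)\le5^{i+j}\theta$. Stage $0$ is successful.

Suppose that stage $j-1$ is successful, and let $z=5^{i+j-1}\theta$. Since $T_{i,j}\subseteq U_{i,j-1}$, some $H\in\mathcal N(\Omega_{j-1})$ satisfies $\Pi(H\triangle T_{i,j})\le z+\theta\le2z$. Since also $T_{i,j}\subseteq T_{i-1,j}$, this $H$ satisfies
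$$\mathcal T(T_{i-1,j},z)\subseteq\mathcal T(H,3z)\subseteq\mathcal T(T_{i,j},5z).$$
Any $T$ in the leftmost family gives $\Pi(U_{i,j}\setminus\Omega_j)\le2z$. Thus stage $j$ is successful with conditional probability at least $e^{-Cd}N_{i-1,j}/N_{i,j}$.

Both $A_i$ and $B_i$ are subsets of $U_{i,J}$. If stage $J$ is successful, each is therefore within $(5^{I+J}+1)\theta\le\gamma\varepsilon$ of a member of $\mathcal N(\Omega_J)$. As $I$ and $J$ are bounded by constants,
$$\pi_{S_i}(\mathcal G_i)\ge e^{-Cd}\prod_{j=1}^J\frac{N_{i-1,j}}{N_{i,j}}.$$
The product over $i$ telescopes, and is at least $e^{-Cd}|\mathcal T|^{-J}$. $\square$

We also need the approximation errors to contain few sample points. The proof uses a large ghost sample, as in [3].

**Lemma 5.** *Let $j$, $C_0$ and $\zeta>0$ be constants, and suppose that $n\varepsilon\le C_0\Lambda$. For every sufficiently small constant $\gamma$, with probability at least $1-\delta/3$, each $A\in\mathcal B_j$ with $\Pi(A)\le\gamma\varepsilon$ contains $X_l$ for fewer than $\zeta\Lambda$ indices $l\le n$.*

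*Proof.* Let $C_1d$ bound the VC dimension of $\mathcal B_j$. Choose a constant integer $q$ with $\frac\zeta2\log\frac q4\ge2C_1+C_0+2$, and let $\gamma\le\zeta/(2qC_0)$. Extend the sample to $qn$ independent points.

If a violating set exists, Markov's inequality shows that it receives at most $\zeta\Lambda$ new points with probability at least $1/2$. Its trace on the extended sample then has $y\ge\zeta\Lambda$ indices, at least half of them among the first $n$. For a fixed trace and a random permutation of the indices, this has probability at most
$$2^yq^{-y/2}\le(4/q)^{\zeta\Lambda/2}.$$

Let $W$ be the number of the $qn$ points that fall in $\bigcup\mathcal S$, and put $x=1/(qK\tau_0)$. By Sauer's lemma, the number of traces is at most $\sum_{i\le C_1d}\binom Wi\le x^{-C_1d}(1+x)^W$. By (10), for $\tau_0\ge qK$ its expectation is at most
$$(qK\tau_0)^{C_1d}e^{n\varepsilon}\le e^{(2C_1+C_0)\Lambda}.$$
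A violation therefore has probability at most $2e^{-2\Lambda}\le\delta/3$. $\square$

**Choice of parameters.** The ratio in (1) equals $(\rho R+L)/b$. By concavity of $\kappa$, the quantity $b$ is nondecreasing in $\rho$. Also, $\rho/b=a/\kappa(a)$ extends to a positive continuous function of $\rho\in[0,1]$. Round the minimizing $\rho$ up to a multiple of $1/v$, where $v$ is a large constant. This gives $\rho=u/v$ with $1\le u\le v$ and
$$(\rho R+L)/b\le(1+\xi)\Psi,\qquad \rho R+L\ge\Lambda/v .$$
We use the corresponding values of $a$ and $b$ from now on.

Let $\chi=1$ for part (1) and $\chi=2$ for part (2). The scheme uses two independent samples, of sizes
$$n_0=\lceil\xi\Psi/\varepsilon\rceil,\qquad n=\Big\lceil\frac{\chi(\rho R+L)}{(1-3\xi)\,b\,\varepsilon}\Big\rceil .$$
Their total size is at most $(\chi+O(\xi))\Psi/\varepsilon$, and $n\varepsilon\le C_0\Lambda$ for a constant $C_0$.

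**Localization.** Delete from $\mathcal F$ every classifier that violates the capacity condition of Definition 1. This removes no possible target and enlarges no disagreement region. Let $f_0$ minimize the empirical risk on the first sample.

Disagreement regions grow with the radius, so $\bar\tau(x)\le\tau_0\max\{1,\varepsilon/x\}$. Hence $d\log\bar\tau(d/(n_0h^2))\le R+n_0\varepsilon$. By the Giné–Koltchinskii bound and (3), there is a constant $K\ge1$ such that, with probability at least $1-\delta/3$,
$$\Pi(f_0\ne f_P^*)\le E_P(f_0)/h\le K\varepsilon.$$

Condition on a first sample for which this holds. Exchange the names of the two labels wherever $f_0=1$, which preserves margins, excess risks and VC dimension. The classifiers within distance $K\varepsilon$ of $f_0$ become the indicators of a class $\mathcal S$ that satisfies (10). Let $\mathcal Q$ be the family of all $P$ with marginal $\Pi$, with $\omega_P\ge h$, and with $f_P^*=\mathbf 1_{S_P}$ for some $S_P\in\mathcal S$. It contains the true distribution.

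Fix an even constant $k$ with $2K/(h^2\sqrt k)\le\xi$. Then choose $\zeta$, and next $\gamma$, so that Lemma 5 applies to $\mathcal B_{2k+J+1}$ and
$$4e^\lambda C_0\gamma+2\lambda\zeta\le\xi/(2v). \tag{11}$$

**The confidence set.** From the second sample, compute
$$\mathcal C=\Big\{P\in\mathcal Q:\ \sum_{(A,B)}\pi_{S_P}(A,B)\,e^{Z_P(A,B)}\le3/\delta\Big\}.$$
By Lemma 3 and Markov's inequality, $\mathcal C$ contains the true distribution with probability at least $1-\delta/3$. Assume that it does, and that the event of Lemma 5 holds. The three exceptional events have total probability at most $\delta$. What follows holds for every sample outside them. If $\mathcal C$ is empty, the scheme returns $f_0$.

Take any $k$-tuple from $\mathcal C$, and repeat each entry $uv$ times to obtain $P^1,\dots,P^I$. Let $S_i$ and $\omega_i$ be their Bayes sets and margin functions. Construct $A_i,B_i$ as above, and let $s_i=\lambda(a\mathbf 1_{A_i}+(1-a)\mathbf 1_{B_i})$.

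For $(A,B)\in\mathcal G_i$ in the support of $\pi_{S_i}$, both $A\triangle A_i$ and $B\triangle B_i$ lie in $\mathcal B_{2k+J+1}$ and have mass at most $\gamma\varepsilon$. The integrand in (7) is at most $e^\lambda$ in absolute value, and $0\le s\le\lambda$. So Lemma 5 and (11) give
$$|Z_{P^i}(A,B)-Z_{P^i}(A_i,B_i)|\le\xi\Lambda/(2v).$$
Since $P^i\in\mathcal C$, it follows that
$$Z_{P^i}(A_i,B_i)\le L+\log3+\log\frac1{\pi_{S_i}(\mathcal G_i)}+\frac{\xi\Lambda}{2v}.$$
Averaging over $i$ and applying Lemma 4, we get
$$\frac1I\sum_iZ_{P^i}(A_i,B_i)\le L+\rho R+Cd+\frac{\xi\Lambda}{2v}\le(1+\xi)(L+\rho R).$$

The sample terms cancel from the left side, because property (a) gives
$$\sum_is_i\,(2\mathbf 1_{S_i}-1)=\lambda\big(a\,n_A-(1-a)n_B\big)=0.$$
By (2) and the symmetry of $\kappa$, what remains is $n\int G\,d\Pi$, where
$$G=\frac1I\Big[(n_A+n_B)\kappa(a)+\sum_i(\omega_i-h)\sinh s_i\Big]\ge0 .$$
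Our choice of $n$ now yields, for every $k$-tuple from $\mathcal C$,
$$\int G\,d\Pi\le(1-2\xi)\,b\,\varepsilon/\chi. \tag{12}$$

**Proof of part (2).** The scheme returns the Bayes classifier of any $P'\in\mathcal C$. Let $P$ be the true distribution, and apply (12) to $k/2$ copies of $P$ and $k/2$ copies of $P'$.

On $S_P\triangle S_{P'}$ we have $c=k/2$, so $n_A=I/2$ and $n_B=\rho I/2$. On $S_P\setminus S_{P'}$, all indices counted by $n_A$ are copies of $P$. On $S_{P'}\setminus S_P$, all indices counted by $n_B$ are copies of $P$. In both cases (8) gives
$$G\ge\tfrac12\big[b+(\omega_P-h)b/h\big]=\frac{b\,\omega_P}{2h}.$$
By (12) with $\chi=2$, we have $E_P(f_{P'}^*)\le(1-2\xi)\varepsilon h<\varepsilon h$. $\square$

**Proof of part (1).** The scheme returns a minimizer of $\sup_{P\in\mathcal C}E_P(g)$ over $g\in[0,1]^{\mathcal X}$. Each $E_P$ is affine and continuous on this compact convex set, so a minimizer exists. By the minimax theorem, the minimum equals
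$$\sup_\nu\int\min\{\alpha,\beta\}\,d\Pi,\qquad \alpha=\mathbb E_{P\sim\nu}[\omega_P\mathbf 1_{S_P}],\quad \beta=\mathbb E_{P\sim\nu}[\omega_P(1-\mathbf 1_{S_P})], \tag{13}$$
where $\nu$ ranges over finitely supported distributions on $\mathcal C$.

Fix $\nu$, and put $p=\mathbb E_{P\sim\nu}\mathbf 1_{S_P}$. Draw a $k$-tuple i.i.d. from $\nu$, and let $\widehat\alpha,\widehat\beta,\widehat p$ be the corresponding empirical averages.

Consider the two cases of property (b) at a point $x$. In the first, $(n_A+n_B)\kappa(a)=b\,n_A$, and (8) gives $G\ge b\widehat\alpha/h$. In the second, $n_A\ge n_B$ implies $(n_A+n_B)\kappa(a)\ge b\,n_B$, and (8) gives $G\ge b\widehat\beta/h$. Thus (12) with $\chi=1$ shows that every tuple satisfies
$$\int\min\{\widehat\alpha,\widehat\beta\}\,d\Pi\le(1-2\xi)\varepsilon h. \tag{14}$$

It remains to pass from tuples to $\nu$. We claim that, at each point,
$$\min\{\alpha,\beta\}-\mathbb E\min\{\widehat\alpha,\widehat\beta\}=\mathbb E(\widehat\alpha-\widehat\beta)_+-(\alpha-\beta)_+\le\frac{2p}{h\sqrt k}. \tag{15}$$
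Since $\widehat\alpha-\widehat\beta$ has variance at most $1/k$, the middle expression is at most $1/(2\sqrt k)$. This proves (15) when $p\ge h/4$. When $p<h/4$,
$$\widehat\alpha-\widehat\beta\le2\widehat p-h\le2(\widehat p-p)-h/2\le2(\widehat p-p)^2/h.$$
The last quantity is nonnegative and has mean at most $2p/(hk)$, so (15) holds in this case too.

Finally, $\int p\,d\Pi\le K\varepsilon$ by (10). Combining (14) and (15), we find that the value in (13) is at most
$$(1-2\xi)\varepsilon h+\frac{2K\varepsilon}{h\sqrt k}\le(1-\xi)\varepsilon h .$$
The true distribution belongs to $\mathcal C$, so the output has excess risk below $\varepsilon h$. $\square$

## References

[1] R. Alweiss, S. Lovett, K. Wu, and J. Zhang. Improved bounds for the sunflower lemma. *Ann. of Math.*, 194(3), 2021.

[2] S. Ben-David, T. Lu, and D. Pál. Does unlabeled data provably help? Worst-case analysis of the sample complexity of semi-supervised learning. In *COLT*, 2008.

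[3] L. Devroye. Bounds for the uniform deviation of empirical measures. *J. Multivariate Anal.*, 12, 1982.

[4] R. G. Gallager. *Information Theory and Reliable Communication*. Wiley, 1968.

[5] E. Giné and V. Koltchinskii. Concentration inequalities and asymptotic results for ratio type empirical processes. *Ann. Probab.*, 34(3), 2006.

[6] S. Hanneke. The optimal sample complexity of PAC learning. *J. Machine Learn. Res.*, 17, 2016.

[7] S. Hanneke. Refined error bounds for several learning algorithms. *J. Machine Learn. Res.*, 17, 2016.

[8] S. Hanneke, H. Wang, and M. Xu. Optimal learning under Tsybakov noise. arXiv:2608.08416, 2026.

[9] D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *J. Combin. Theory Ser. A*, 69(2), 1995.

[10] A. Hendel and M. Feder. Error exponent in agnostic PAC learning. arXiv:2405.00792, 2024.

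[11] A. Kontorovich and I. Pinelis. Exact lower bounds for the agnostic probably-approximately-correct (PAC) machine learning model. *Ann. Statist.*, 47(5), 2019.

[12] L. Lovász. Submodular functions and convexity. In *Mathematical Programming: The State of the Art*. Springer, 1983.

[13] P. Massart and É. Nédélec. Risk bounds for statistical learning. *Ann. Statist.*, 34(5), 2006.

[14] M. E. Mathiasen, J. Qian, and N. Zhivotovskiy. An optimal agnostic PAC algorithm. arXiv:2608.06363, 2026.

[15] M. Raginsky and A. Rakhlin. Lower bounds for passive and active learning. In *Advances in Neural Information Processing Systems 24*, 2011.

[16] H. Robbins. Statistical methods related to the law of the iterated logarithm. *Ann. Math. Statist.*, 41(5), 1970.

[17] C. E. Shannon, R. G. Gallager, and E. R. Berlekamp. Lower bounds to error probability for coding on discrete memoryless channels, I. *Information and Control*, 10(1), 1967.

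[18] H. U. Simon. An almost optimal PAC algorithm. In *COLT*, 2015.

[19] A. D. Wyner. Capacity and error exponent for the direct detection photon channel, I and II. *IEEE Trans. Inform. Theory*, 34(6), 1988.

[20] N. Zhivotovskiy and S. Hanneke. Localization of VC classes: beyond local Rademacher complexities. *Theoret. Comput. Sci.*, 742, 2018. arXiv:1606.00922.
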